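# Robust Submodular Groupings without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of the minimum of $m$ non-negative submodular functions subject to $k$ matroid constraints. For monotone functions, Cotter et al. (2018) showed that an $\alpha$-approximation for a single function yields a solution in which an $(\alpha-\gamma)/(1-\gamma)$ fraction of the functions reach roughly $\gamma$ times the optimum. They left the non-monotone case open. We prove their guarantee without monotonicity, using a deterministic algorithm with $1/\alpha=k/2+O(\log k)$. The best published ratio for even one monotone function is $k/2+o(k)$. For a single matroid, a randomized algorithm satisfies a constant fraction of the functions for every $\gamma<2\sqrt3-3\approx0.464$, which is impossible beyond $8/17\approx0.471$. Finally, we show that for monotone functions and a single matroid, the original trade-off is NP-hard to improve at any $\gamma$.

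## 1. Introduction

Submodular functions model diversity in data partitioning, summarization and feature selection. A function $f:2^N\to\mathbb R$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. It is *monotone* if adding elements never decreases it, and *normalized* if $f(\emptyset)=0$. For a vector $w$ we write $w(A)=\sum_{e\in A}w(e)$, and we write $z^+=\max\{z,0\}$.

We are given a ground set $N$ of size $n$, submodular functions $f_1,\dots,f_m:2^N\to\mathbb R_+$, and matroids $\mathcal M_1,\dots,\mathcal M_k$ on $N$ with common independent sets $\mathcal I$. All are accessed through oracles, and running times count oracle calls and arithmetic operations. The robust optimum is
$$\mathrm{OPT}=\max_{S\in\mathcal I}\ \min_{i\in[m]}f_i(S),$$
and $\eta$ denotes a known upper bound on it.

This optimum cannot be approximated in the usual sense (Krause et al., 2008), so one asks for a bi-criterion guarantee. For a tolerance $\epsilon>0$, call $S\in\mathcal I$ **$\alpha$-good** if
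$$\bigl|\{i: f_i(S)>\gamma(\mathrm{OPT}-\epsilon)\}\bigr|\ \ge\ \Bigl\lceil m\,\frac{\alpha-\gamma}{1-\gamma}\Bigr\rceil\qquad\text{for every }\gamma\in(0,\alpha).$$
Theorem 1 of Cotter et al. (2018) finds an $\alpha$-good set when all $f_i$ are monotone. It applies an $\alpha$-approximation algorithm for submodular maximization to the capped sum
$$H(S)=H_c(S)=\sum_{i\in[m]}\min\{c,f_i(S)\}.$$

Without monotonicity, $H$ need not be submodular. For example, score two blocks of features by the size of their symmetric difference, capped at $1$, and let the second block be empty. If the first block is $\{u\}$, then adding $u$ to the second costs one unit. If the first block is $\{u,v\}$, the same addition costs nothing. The marginal value has increased.

After stating our contributions, we review earlier work in Section 2. Section 3 introduces the lower bounds that we use in place of $H$, and Section 4 relates them to an optimal solution. Section 5 gives the algorithms and theorems. All proofs are in Appendix A.

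### 1.1. Contributions and Objectives

Our **first contribution**, and the main one, removes monotonicity from the theorem of Cotter et al., answering the question at the end of their Section 5. For each fixed $k$, a deterministic polynomial-time algorithm finds an $\alpha$-good set with
$$1/\alpha=k/2+O(\log k)$$
(Theorem 1). A simpler variant, whose running time is also polynomial in $k$, achieves $\alpha=k^2/(k+1)^3$.

Our **second contribution** is a nearly optimal range of $\gamma$ for one matroid. For every $\gamma<2\sqrt3-3$, a constant fraction of arbitrarily many non-monotone functions can be made to exceed $\gamma(\mathrm{OPT}-\epsilon)$ (Theorem 2).

Our **third contribution** is a matching hardness result for the original theorem. For monotone functions and one matroid, the fraction $(1-1/\mathrm e-\gamma)/(1-\gamma)$ is optimal for every $\gamma$ unless $\mathrm P=\mathrm{NP}$ (Theorem 3).

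### 1.2. Applications

**Mutually diverse blocks:** Cotter et al. encode a grouping of items $V$ into blocks $A_1,A_2,\dots$ as a set of (item, block) pairs. They show that $|A_i\triangle A_j|$ and $|V|-|A_i\cap A_j|$ are non-negative and submodular in this encoding. Neither is monotone, so their guarantees cover only averages of these terms. Our results also cover the minimum over pairs of blocks.

**Several robust terms:** Their full objective adds a minimum over blocks, a minimum over pairs, and two averages. This equals a single minimum of non-negative submodular functions, indexed by a block together with a pair. Our results apply to this family of functions. Feasibility here means matroid independence, so the returned blocks need not cover $V$.

## 2. Previous Work

Capping followed by bisection is due to Krause et al. (2008). Guarantees for a fraction of the functions appear in Wei et al. (2015), Powers et al. (2016) and Cotter et al. (2018), all for monotone functions. Other work fixes the number of functions (Chekuri et al., 2010) or returns a union of several feasible sets (Anari et al., 2019). Kawase & Sumita (2018) allow non-monotone functions, but bound the expected value of each function under a distribution over solutions.

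For one monotone function, the ratio $1-1/\mathrm e$ is achievable over one matroid (Vondrák, 2008), and nearly $1/k$ over $k\ge2$ matroids (Lee et al., 2010). Feldman & Ward (2026) obtained $1/\alpha=0.819k+o(k)$, including for one non-monotone function. Singer & Thiery (2026) obtained $k/2+o(k)$ for one monotone function, with an additive term of order $\sqrt{k\log k}$. For large $k$, their algorithm gives the strongest previous form of the theorem of Cotter et al. that we know of. For one non-monotone function over one matroid, Aggarwal & Du (2026) achieve nearly $2\sqrt3-3$, and no sub-exponential algorithm beats $8/17$ (Feldman & Kuhnle, 2026).

We borrow several ideas. Making profitable swaps in decreasing order of value, measuring gains against all previously accepted elements, and integrating over a threshold come from Singer & Thiery (2026). Growing disjoint solutions together comes from Feldman et al. (2023). Our certificates are a form of convolution with a modular function, a tool also used by Feldman & Zenklusen (2018) and Kawase & Sumita (2018). The charging argument is in the spirit of Berman (2000). The hardness proof follows the partition-system method of Feige (1998) and Dudycz et al. (2020).

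What is new here is: (i) certificates that give a capped non-monotone sum fixed element prices, valid throughout a run; (ii) an exchange argument confined to recently inserted elements, which yields the logarithmic additive term; (iii) a rounding lemma that turns a fractional guarantee into a constant success probability without monotonicity; and (iv) tightness of the entire monotone trade-off.

## 3. Approach

Fix a cap $c>0$. Lowering a function's value at $\emptyset$ preserves submodularity, so we may assume $f_i(\emptyset)\le c$ without changing $H$.

The algorithm keeps a non-decreasing affine lower bound for each capped function on the elements it has accepted so far. Given $U\subseteq N$ and weights $w_i:U\to\mathbb R_+$, define
$$g_i(Y)=\min_{B\subseteq U}\{f_i(B\cup Y)-w_i(B)\}\qquad(Y\subseteq N\setminus U),$$
$$\beta_i=g_i(\emptyset),\qquad r_i=c-f_i(\emptyset)-w_i(U).$$
Thus $\beta_i$ is the best intercept for the slopes $w_i$, and $r_i$ is the weight still available to $f_i$. We call $(U,w_1,\dots,w_m)$ a **certificate** if, for every $i$,
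$$r_i\ge0,\qquad\text{and}\qquad \beta_i=f_i(U)-w_i(U)\ \text{ whenever }r_i>0.$$
The empty set is a certificate. With $w=\sum_iw_i$, the *debt* and *value* of a certificate are
$$D=\sum_i\bigl(f_i(\emptyset)-\beta_i\bigr)\ge0,\qquad v=\sum_i\bigl(\beta_i+w_i(U)\bigr)=H(\emptyset)+w(U)-D.$$
For $S\subseteq U$, the number $\beta_i+w_i(S)$ is at most $f_i(S)$ and at most $c$. Therefore
$$H(S)\ge v-w(U\setminus S).\tag{1}$$

New elements bring weight, but may force the intercepts down. For a penalty $\lambda\ge1$ and a set $X\subseteq N\setminus U$, put $\mu_i=\min_{Y\subseteq X}g_i(Y)$ and define the *score*
$$\sigma(X)=\sum_i\Bigl(\min\{r_i,\ g_i(X)-\mu_i\}-\lambda(\beta_i-\mu_i)\Bigr).$$

**Lemma 1.** *Given a certificate on $U$ and a set $X\subseteq N\setminus U$, one can in polynomial time compute $\sigma(X)$ and extend the weights to a certificate on $U\cup X$. The extension increases $w(U)-\lambda D$ by exactly $\sigma(X)$.*

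*Proof.* In Appendix A. □

## 4. Non-monotone Interaction

For a submodular objective, an element's marginal value at the end of a run is a lower bound on its earlier marginal values. This fails for $H$. The next lemma recovers such a property for scores.

**Lemma 2.** *Let a certificate on $U$, with value $v$ and debt $D$, be built from the empty one by a sequence of extensions. For every $O\subseteq N$ there are prices $y:O\setminus U\to\mathbb R$ such that:*

1. *Every $X\subseteq O\setminus U$ has score at least $y(X)$ with respect to every certificate in the sequence.*
2. *$H(O\cup U)\le y(O\setminus U)+(1+\lambda)v+D$.*

*Proof.* In Appendix A. □

To pass from $H(O\cup U)$ to $H(O)$, we use several disjoint certificates. The usual averaging inequality survives capping.

**Lemma 3.** *If $U_1,\dots,U_q$ are disjoint, then $\sum_{j=1}^qH(O\cup U_j)\ge(q-1)H(O)$ for every $O\subseteq N$.*

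*Proof.* In Appendix A. □

## 5. Algorithms and Optimization

Algorithm 1 maintains $q$ certificates on disjoint sets $U_j$, with total weights $w^j$ and scores $\sigma^j$. It also maintains feasible sets $S_j\subseteq U_j$. An element is *unused* if it lies in no $U_j$.

Fix an integer $L\ge0$. A **move** is a triple $(j,X,Y)$ in which $X$ is a non-empty set of unused elements, $Y\subseteq S_j$, and $(S_j\setminus Y)\cup X\in\mathcal I$. It must be either an *insertion*, with $|X|=1$ and $Y=\emptyset$, or a *swap*, with $|X|\le L$ and $|Y|=1$. Its **rate** is
$$\frac{\sigma^j(X)-2w^j(Y)}{|X|}.$$

> **Algorithm 1** $\ \mathrm{CappedSearch}(c,q,\lambda,L)$
>
> 1. Set $U_j=S_j=\emptyset$ for all $j\in[q]$.
> 2. While some move has positive rate:
>    - Choose a move $(j,X,Y)$ of largest rate.
>    - Extend certificate $j$ to $U_j\cup X$ using Lemma 1.
>    - Replace $S_j$ by $(S_j\setminus Y)\cup X$.
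> 3. Return the set $S_j$ with the largest $H_c(S_j)$.

An element removed from $S_j$ stays in $U_j$, and is never inserted again.

**Lemma 4.** *Algorithm 1 runs in time $n^L\,\mathrm{poly}(n,m,k)$. It returns $S\in\mathcal I$ with $H_c(S)\ge\alpha\max_{O\in\mathcal I}H_c(O)$ in each of the following settings:*

*(a) $L=0$, $q=k+1$ and $\lambda=1+1/k$, with $\alpha=k^2/(k+1)^3$.*

*(b) $1\le L\le k$, $q=\lceil k/2\rceil+1$ and $\lambda=2$, with*
$$\frac1\alpha=\Bigl(1+\frac2k\Bigr)\left[\frac{k+1}{2}\Bigl(1+\frac1L\Bigr)+\frac{8k}{L}(\log_2L+4)+6\right].$$

*Proof.* In Appendix A. □

Bisection on $c$ now gives the main result.

**Theorem 1.** *Let $f_1,\dots,f_m$ be non-negative and submodular, but not necessarily monotone. For either setting of Lemma 4, a deterministic procedure making $O(\log(2+\eta/\epsilon))$ calls to Algorithm 1 returns $S\in\mathcal I$ with the following property. For every $\gamma\in(0,\alpha)$, at least $\lceil m(\alpha-\gamma)/(1-\gamma)\rceil$ indices satisfy $f_i(S)>\gamma(\mathrm{OPT}-\epsilon)$. In particular, $L=k$ gives*
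$$1/\alpha=k/2+8\log_2k+O(1).$$

*Proof.* In Appendix A. □

If $k$ is part of the input, a constant $L$ gives $1/\alpha=\bigl(\tfrac12+O(\log(2L)/L)\bigr)k$ in polynomial time. Already for $m=1$, the theorem lowers the leading constant of Feldman & Ward (2026) for non-monotone functions from $0.819$ to $1/2$.

### 5.1. One Matroid

When $k=1$, we can reach much larger values of $\gamma$ by rounding a fractional solution. The *multilinear extension* $F(x)$ of $f$ is the expected value of $f$ on a set containing each element $e$ independently with probability $x_e$.

Swap rounding (Chekuri et al., 2010) preserves this expectation. That alone is insufficient, since the expectation might come from rare, very large values. The next lemma handles this by also rounding $x/2$.

**Lemma 5.** *Let $f$ be non-negative and submodular, with $f(S+e)-f(S)\le1$ for all $S$ and $e$. Let $x$ lie in a matroid polytope and satisfy $F(x)\ge\gamma+\zeta$, where $\gamma,\zeta\in(0,1)$. Choose $x$ or $x/2$ by a fair coin, and obtain $S$ from it by swap rounding. Then*
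$$\Pr[f(S)>\gamma]\ \ge\ \frac{\zeta}{8\,(9+\ln(4/\zeta))}.$$

*Proof.* In Appendix A. □

An inequality of Aggarwal & Du (2026) lets us find one fractional point that serves all $m$ functions.

**Theorem 2.** *Let $k=1$, let the $f_i$ be non-negative and submodular, and let $0<\gamma<\alpha_0=2\sqrt3-3$. There is a randomized algorithm that returns $S\in\mathcal I$ such that, with probability at least $1-\delta$, at least*
$$m\cdot\frac{\alpha_0-\gamma}{32\bigl(12+\ln\frac1{\alpha_0-\gamma}\bigr)}$$
*indices satisfy $f_i(S)>\gamma(\mathrm{OPT}-\epsilon)$. Its running time is polynomial in $n$, $m$, $1/(\alpha_0-\gamma)$, $\log(2+\eta/\epsilon)$ and $\log(1/\delta)$.*

*Proof.* In Appendix A. □

No positive fraction can be guaranteed in polynomial time for $\gamma>8/17$, since the case $m=1$ would contradict Feldman & Kuhnle (2026).

### 5.2. Optimality of the Monotone Trade-off

For monotone functions and one matroid, the theorem of Cotter et al. applies with $\alpha$ arbitrarily close to $1-1/\mathrm e$. Although its fraction comes from a simple averaging argument, it cannot be improved.

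**Theorem 3.** *Fix $\gamma\in(0,1-1/\mathrm e)$ and $\zeta>0$. For coverage functions $f_i:2^N\to[0,1]$ and one partition matroid, it is NP-hard to distinguish the following cases:*

1. *$\mathrm{OPT}=1$.*
2. *Every feasible $S$ has at most $m\bigl(\frac{1-1/\mathrm e-\gamma}{1-\gamma}+\zeta\bigr)$ indices with $f_i(S)>\gamma$.*

*Proof.* In Appendix A. □

## 6. Discussion

Robustness and non-monotone interactions can be handled together. For many matroids, doing so loses nothing asymptotically against the best published ratio for one monotone function.

We have not optimized the constants. The bound of Lemma 4(b) overtakes that of Lemma 4(a) only near $k=200$, and the fraction in Theorem 2 is small. For monotone functions and small $k$, the original theorem remains the better guarantee. The exact trade-off for non-monotone functions is open, even for one matroid.

The optimal ratio for the continuous single-objective problem is the subject of a very recent preprint (arXiv:2612.50790), which we do not use. It would be interesting to extend Theorem 2 up to that threshold.

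## A. Proofs

We use three standard facts (Fujishige, 2005; Schrijver, 2003).

- **(F1)** Submodularity is preserved by minimizing over a fixed block of coordinates, over subsets of the argument, or over supersets of the argument. These minima can be computed in polynomial time. Capping a monotone submodular function also preserves submodularity.
- **(F2)** (Edmonds.) Let $\phi$ be normalized and submodular on $X$. A *base vector* is a vector $z$ with $z(Y)\le\phi(Y)$ for all $Y\subseteq X$ and $z(X)=\phi(X)$. The successive marginals of $\phi$ in any order form a base vector. Some base vector satisfies $\sum_e\min\{z(e),0\}=\min_Y\phi(Y)$.
- **(F3)** (Brualdi's exchange theorem.) Let $A$ and $T$ be disjoint independent sets of a matroid, with $A$ spanning $T$. Then there is an injection $\pi:T\to A$ such that $A-\pi(o)+o$ is independent for all $o\in T$.

### Proof of Lemma 1

Fix $i$ and omit it from the notation. We first show that
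$$r>0\quad\Longrightarrow\quad g(Y)=f(U\cup Y)-w(U)\ \text{ for all }Y\subseteq N\setminus U.\tag{2}$$
For $B\subseteq U$, submodularity gives
$$f(B\cup Y)-w(B)\ge f(U\cup Y)-f(U)+f(B)-w(B).$$
Since $f(B)-w(B)\ge\beta=f(U)-w(U)$, the minimum defining $g(Y)$ is attained at $B=U$. This proves (2).

For $Y\subseteq X$, let
$$\phi(Y)=\min\Bigl\{r,\ \min_{Y\subseteq Z\subseteq X}g(Z)-\mu\Bigr\}.$$
This function is normalized and monotone, and it is submodular by (F1). Define $w$ on $X$ by its successive marginals. By (F2),
$$w\ge0,\qquad w(Y)\le g(Y)-\mu\ \ (Y\subseteq X),\qquad w(X)=\min\{r,g(X)-\mu\}.$$

The new intercept is $\min_{Y\subseteq X}\{g(Y)-w(Y)\}$. It is at most $\mu$ by the first property and at least $\mu$ by the second.

The new remaining weight is $r-w(X)\ge0$. If it is positive, then $r>0$ and $w(X)=g(X)-\mu$. By (2), this gives $\mu=f(U\cup X)-w(U\cup X)$, as a certificate requires.

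Summing the changes in weight and intercept over $i$ gives the claimed increase $\sigma(X)$. All quantities are computable by (F1). □

### Proof of Lemma 2

Put $O'=O\setminus U$. We construct prices for each $f_i$ separately and add them. Fix $i$ and omit it, so that $v=\beta+w(U)$, $D=f(\emptyset)-\beta$ and $c-r=v+D$.

The function $g-\beta$ is normalized and submodular on $O'$. It is at least $-v$, because $f\ge0$. By (F2), it has a base vector $z$ whose negative part $d=(-z)^+$ satisfies $d(O')\le v$. Choose $u$ with
$$0\le u\le z^+,\qquad u(O')=\min\{r,z^+(O')\},$$
and set $y=u-\lambda d$.

*Part 1.* Mark the quantities of an arbitrary certificate in the sequence by $\circ$. Let $B^*\subseteq U$ attain the minimum defining the final intercept $\beta$. For $B\subseteq U^\circ$ and $Y\subseteq O'$, apply submodularity to $B\cup Y$ and $B^*$:
$$
\begin{aligned}
f(B\cup Y)-w(B)&\ge\bigl[f(B\cup B^*\cup Y)-w(B\cup B^*)\bigr]+\bigl[f(B\cap B^*)-w(B\cap B^*)\bigr]-\beta\\
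&\ge g(Y)+\beta^\circ-\beta .
\end{aligned}
$$
Hence $g^\circ(Y)\ge\beta^\circ+z(Y)\ge\beta^\circ+u(Y)-d(Y)$.

Now take $X\subseteq O'$, and let $\mu^\circ=\min_{Y\subseteq X}g^\circ(Y)$ and $\Delta=\beta^\circ-\mu^\circ$. The preceding bound gives
$$0\le\Delta\le d(X),\qquad g^\circ(X)-\mu^\circ\ge u(X)-d(X)+\Delta.$$
Also $r^\circ\ge r\ge u(X)\ge u(X)-d(X)+\Delta$. The contribution of $f$ to the score of $X$ is therefore at least
$$u(X)-d(X)-(\lambda-1)\Delta\ \ge\ u(X)-\lambda d(X)=y(X).$$

*Part 2.* We claim that $\min\{c,f(O\cup U)\}\le u(O')+v+D$. If $u(O')=r$, the right side equals $c$. Otherwise $r>0$ and $u=z^+$, so (2) gives
$$f(O\cup U)=g(O')+w(U)=z(O')+v\le u(O')+v.$$
This proves the claim. Finally, $u(O')=y(O')+\lambda d(O')\le y(O')+\lambda v$. □

### Proof of Lemma 3

It suffices to treat one function $f$ with $f(O)>0$. The function $\phi(A)=\min_{B\subseteq A}f(O\cup B)$ is submodular and satisfies $0\le\phi\le\phi(\emptyset)=f(O)$. Since the $U_j$ are disjoint,
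$$\sum_j\phi(U_j)\ge\phi\Bigl(\bigcup_jU_j\Bigr)+(q-1)\phi(\emptyset)\ge(q-1)f(O).$$
Concavity of $t\mapsto\min\{c,t\}$ on $[0,f(O)]$ gives
$$\min\{c,f(O\cup U_j)\}\ge\min\{c,\phi(U_j)\}\ge\frac{\phi(U_j)}{f(O)}\min\{c,f(O)\}.$$
Summing over $j$ completes the proof. □

### Proof of Lemma 4

Every move uses a new element, so there are at most $n$ moves. Each is chosen from $O(qn^{L+1})$ candidates. With Lemma 1, this gives the running time. Fix $O\in\mathcal I$.

**Step 1: accounting.** Let $\rho(e)>0$ be the rate of the move that used $e$. Fix a solution $j$ and omit its index. At termination, put $P=\rho(U)$ and $R=U\setminus S$. By Lemma 1,
$$P=w(U)-\lambda D-2w(R).\tag{3}$$
Together with (1), this gives
$$H(S)\ge v-w(R)=H(\emptyset)+P+(\lambda-1)D+w(R).\tag{4}$$
Every term on the right is non-negative. Let $O'=O\setminus U$, and let $y$ be the prices of Lemma 2.

**Step 2: levels.** The *level* of a move is the smallest rate among that move and all earlier moves, in any of the $q$ solutions. Let $\ell(e)\le\rho(e)$ be the level of the move that used $e$.

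For $\tau>0$, the moves of level greater than $\tau$ form a prefix of the run. Call the state after this prefix the *state at $\tau$*. In this state, every available move has rate at most $\tau$. Indeed, either the algorithm has stopped, or its next move has level at most $\tau$, and hence rate at most $\tau$.

**Step 3: blocking.** For each matroid $\mathcal M_s$, we follow the run with a shrinking set $Q_s\subseteq O$. It is disjoint from the current $U$, and $S\cup Q_s$ is independent in $\mathcal M_s$ for the current $S$. Initially $Q_s=O$.

At a move $(j,X,Y)$, augment the independent set $(S\setminus Y)\cup X$ from the independent set $(S\setminus Y)\cup Q_s$. This retains at least $|Q_s|-|X|$ elements of $Q_s\setminus X$, which form the new $Q_s$. Thus $|O\setminus Q_s|\le|U|$ at all times. Since $O\cap U\subseteq O\setminus Q_s$, at most $|U\setminus O|$ elements of $O'$ lie outside $Q_s$, where $U$ is the current set.

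For $o\in O'$, let $t_s(o)$ be the level of the move at which $o$ leaves $Q_s$, or $0$ if it never leaves. Applying the preceding bound to the state at $\tau$ gives, for the final $U$,
$$|\{o\in O':t_s(o)>\tau\}|\le|\{e\in U\setminus O:\ell(e)>\tau\}|.$$
Let $t_0(o)=\ell(o)$ if another solution uses $o$, and $t_0(o)=0$ otherwise. Integrating over $\tau$ and using $\ell\le\rho$, we obtain
$$t_s(O')\le\rho(U_j\setminus O)\ \ (s\in[k]),\qquad t_0(O')\le\sum_{j'\ne j}\rho(U_{j'}\cap O).\tag{5}$$

Let $a(o)\ge b(o)$ be the two largest entries of the list
$$t_0(o),\ t_0(o),\ t_1(o),\ \dots,\ t_k(o),$$
in which $t_0(o)$ appears twice. For every $\tau>a(o)$, inserting $o$ is an available move in the state at $\tau$. Its rate is at least $y(o)$ by Lemma 2. Hence
$$y(o)\le a(o).\tag{6}$$

**Step 4: setting (a).** Since $q-1=k$, inequalities (5) and (6) give $\sum_jy_j(O\setminus U_j)\le k\sum_jP_j$. There are no swaps, so (4) gives $kP_j+D_j\le kv_j$ and $v_j\le H(S_j)$. By Lemmas 3 and 2,
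$$kH(O)\le\sum_j\Bigl(kP_j+D_j+\bigl(2+\tfrac1k\bigr)v_j\Bigr)\le\frac{(k+1)^2}{k}\sum_jv_j\le\frac{(k+1)^3}{k}\max_jH(S_j).$$
This proves (a).

**Step 5: elements blocked only once.** In setting (b), we prove for each solution that
$$2y(O')\le\Bigl(1+\frac1L\Bigr)\bigl(a(O')+b(O')\bigr)+\frac{8k}{L}(\log_2L+4)\,w(U).\tag{7}$$

Call a pair $(o,\tau)$ with $o\in O'$ *exposed* if $b(o)<\tau<2y(o)-a(o)$. For fixed $o$, these values of $\tau$ have measure $(2y(o)-a(o)-b(o))^+$. It therefore suffices to bound the total measure of exposed pairs. By (6), an exposed pair satisfies
$$b(o)<\tau<a(o),\qquad y(o)-\tau>\tfrac12\bigl(a(o)-\tau\bigr).\tag{8}$$

The exposed pairs with $a(o)<(1+1/L)\tau$ have total measure at most $a(O')/L$. Every other exposed pair has a unique $\delta\in\{2/L,4/L,8/L,\dots\}$ with
$$(1+\delta/2)\tau\le a(o)<(1+\delta)\tau.$$
Fix $\tau$ and $\delta$, and let $T=T(\tau,\delta)$ be the set of corresponding elements $o$. By (8),
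$$y(o)-\tau>\delta\tau/4\qquad(o\in T).\tag{9}$$
Let $S^0$ and $S^1$ be solution $j$ in the states at $(1+\delta)\tau$ and at $\tau$, respectively, and let $A=S^1\setminus S^0$. We claim that
$$|T|\le\frac{8k}{L}\cdot\frac{w(A)}{\delta\tau}.\tag{10}$$

For $o\in T$, exactly one entry of its list exceeds $\tau$. This cannot be the repeated entry $t_0(o)$. So in the state at $\tau$, the element $o$ is unused and lies outside exactly one $Q_s$. Partition $T$ into $T_1,\dots,T_k$ accordingly.

Fix $s$. The set $S^1\cup(T\setminus T_s)$ is independent in $\mathcal M_s$. So is $S^0\cup T$, because $a(o)<(1+\delta)\tau$ on $T$. With
$$K_s=(S^0\cap S^1)\cup(T\setminus T_s),$$
both $A$ and $T_s$ are therefore independent in the contraction $\mathcal M_s/K_s$.

For $o\in T_s$, the set $S^1+o$ is independent in every other matroid. It must be dependent in $\mathcal M_s$, since otherwise inserting $o$ would be a move of rate at least $y(o)>\tau$. Hence $A$ spans $T_s$ in $\mathcal M_s/K_s$. By (F3), there is an injection $\pi_s:T_s\to A$ such that
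$$\bigl(S^1-\pi_s(o)+o\bigr)\cup(T\setminus T_s)\ \text{ is independent in }\mathcal M_s\qquad(o\in T_s).$$

For $e\in A$, let $X_e$ consist of the elements mapped to $e$ by any $\pi_s$. It contains at most one element of each $T_s$. Consequently $|X_e|\le k$ and $(S^1-e)\cup X_e\in\mathcal I$.

If $X_e\ne\emptyset$, choose $X\subseteq X_e$ of size $\min\{L,|X_e|\}\ge L|X_e|/k$. The swap $(j,X,\{e\})$ is available in the state at $\tau$. By Lemma 2 and Step 2, $y(X)-2w(e)\le\tau|X|$. With (9), this gives $|X|\le8w(e)/(\delta\tau)$. Summing over $e\in A$ proves (10).

Since elements are never reinserted, $e\in A$ implies $\tau<\ell(e)\le(1+\delta)\tau$. Integrating (10) gives
$$\int_0^\infty|T(\tau,\delta)|\,d\tau\le\frac{8k}{L}\sum_{e\in U}w(e)\int_{\ell(e)/(1+\delta)}^{\ell(e)}\frac{d\tau}{\delta\tau}=\frac{8k}{L}\cdot\frac{\ln(1+\delta)}{\delta}\,w(U).$$
At most $\log_2L$ of the scales have $\delta\le1$, and each of them has $\ln(1+\delta)/\delta\le1$. For the others, $\ln(1+\delta)/\delta\le\delta^{-1/2}$, and these terms sum to at most $1/(1-2^{-1/2})<4$. This proves (7).

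**Step 6: setting (b).** Since $2(q-1)\le k+1$, inequality (5) gives
$$\sum_j(a_j+b_j)(O\setminus U_j)\le(k+1)\sum_jP_j.$$
With $\lambda=2$, equations (3) and (4) give, for each solution,
$$P\le H(S),\qquad w(U)=P+2D+2w(R)\le2H(S),$$
$$3v+D=3H(\emptyset)+3P+4D+6w(R)\le6H(S).$$
Combining these bounds with Lemma 3, Lemma 2 and (7),
$$(q-1)H(O)\le\left[\frac{k+1}2\Bigl(1+\frac1L\Bigr)+\frac{8k}L(\log_2L+4)+6\right]\sum_jH(S_j).$$
Finally, $\sum_jH(S_j)\le q\max_jH(S_j)$ and $q/(q-1)\le1+2/k$. This proves (b). □

### Proof of Theorem 1

This step follows Wei et al. (2015) and Cotter et al. (2018). Start with $c_{\min}=0$, $c_{\max}=\eta$ and $S=\emptyset$. Run Algorithm 1 at the midpoint $c$ of the interval. If its output has $H_c\ge\alpha mc$, store it as $S$ and set $c_{\min}=c$. Otherwise set $c_{\max}=c$. Stop when the interval is shorter than $\epsilon$.

By Lemma 4, the test succeeds whenever $c\le\mathrm{OPT}$. So $c_{\max}\ge\mathrm{OPT}$ throughout, and the final value $c=c_{\min}$ exceeds $\mathrm{OPT}-\epsilon$.

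If $c=0$, the conclusion follows from $f_i\ge0$. Otherwise, let $M$ be the number of indices with $f_i(S)>\gamma c$. Then
$$\alpha mc\le H_c(S)\le Mc+(m-M)\gamma c,$$
so the integer $M$ is at least $m(\alpha-\gamma)/(1-\gamma)$. □

### Proof of Lemma 5

We use two known results. First, swap rounding of a point $x'$ in a matroid polytope returns an independent set $S$ with $\mathbb Ef(S)\ge F(x')$ for every submodular $f$, and with $\Pr[T\subseteq S]\le\prod_{e\in T}x'_e$ for every $T$ (Chekuri et al., 2010). Second, if $\phi\ge0$ is submodular and a random set $A$ contains each element with probability at most $1/2$, then $\mathbb E\phi(A)\ge\phi(\emptyset)/2$ (Buchbinder et al., 2014).

Let $A$ contain each $e$ independently with probability $x_e/2$, and put
$$\mu=F(x/2),\qquad z_e=2\,\mathbb E\bigl(f(A+e)-f(A-e)\bigr)^+\in[0,2].$$
For every fixed set $T$, the second result and submodularity give
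$$f(T)\le2\,\mathbb Ef(T\cup A)\le2\mu+z(T).$$
Since the event $e\in A$ is independent of $A-e$,
$$\sum_ex_ez_e=4\,\mathbb E\sum_{e\in A}\bigl(f(A)-f(A-e)\bigr)^+\le4\mu.$$
For the last inequality, let $A^+$ index the positive terms of the inner sum. By submodularity, that sum is at most $f(A)-f(A\setminus A^+)\le f(A)$.

Put $\theta=\max\{2,\mu\}$, and condition on either outcome of the coin. Expand $\prod_{e\in S}\bigl(1+(\exp(z_e/\theta)-1)\bigr)$ and apply the bound on $\Pr[T\subseteq S]$. Since $z_e/\theta\le1$, we obtain
$$\mathbb E\exp(f(S)/\theta)\le\mathrm e^2\prod_e\bigl(1+x_e(\exp(z_e/\theta)-1)\bigr)\le\exp\bigl(2+4(\mathrm e-1)\bigr)\le\mathrm e^9.$$
Let $K=9+\ln(4/\zeta)$. For $t\ge0$, we have $(t-\gamma)^+\le\theta K\,\mathbf 1[t>\gamma]+\theta\exp(t/\theta-K)$. Therefore
$$\mathbb E(f(S)-\gamma)^+\le\theta\bigl(K\Pr[f(S)>\gamma]+\zeta/4\bigr).$$

If $\mu\le2$ and we round $x$, the left side is at least $\zeta=\theta\zeta/2$. If $\mu>2$ and we round $x/2$, it is at least $\mu-1\ge\theta\zeta/2$. So one outcome of the coin has success probability at least $\zeta/(4K)$. □

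### Proof of Theorem 2

We use the following result of Aggarwal & Du (2026, Theorem 4.2 and Section 5.1). There is an explicit map $h$ on $[0,1]^N$, independent of the objective, with $0\le h(x)\le x$. For every non-negative, continuously differentiable $F$ with coordinatewise non-increasing gradient, there is a vector $G(F,x)$ such that
$$F(o)\le F(h(x))/\alpha_0+\langle G(F,x),\,o-x\rangle\qquad\text{for all }x,o\in[0,1]^N.\tag{11}$$
Each coordinate of $G$ is a signed combination of partial derivatives of $F$, of total absolute weight at most $9/4$, and has an efficient unbiased sampler. Multilinear extensions of non-negative submodular functions satisfy the hypothesis.

**Bounding the marginals.** Fix a candidate $c>0$. As before, assume $f_i(\emptyset)\le c$, and define
$$\hat f_i(S)=\min_{T\subseteq S}\{f_i(T)/c+|S\setminus T|\}.$$
By (F1), this function is submodular and computable in polynomial time. Its marginals are at most $1$, and $0\le\hat f_i\le\min\{f_i/c,\,n+1\}$. If $c\le\mathrm{OPT}$ and $O$ is optimal, then $\hat f_i(O)\ge1$ for every $i$.

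Let $F_i$ be the multilinear extension of $\hat f_i$. Since $\hat f_i$ is bounded by $n+1$, both $F_i$ and $G(F_i,\cdot)$ can be estimated to inverse-polynomial accuracy by sampling. We take enough samples that all estimates in the entire algorithm are accurate with probability at least $1-\delta/2$, and condition on this event.

**Finding a fractional point.** Put $\zeta=(\alpha_0-\gamma)/2$ and $B=3(n+1)\sqrt n$, and start at $x=0$. In each round, estimate every $F_i(h(x))$ to within $\zeta/4$. If all estimates are at least $\alpha_0-3\zeta/4$, *accept* $c$. In that case $h(x)$ lies in the matroid polytope, and $F_i(h(x))\ge\gamma+\zeta$ for every $i$.

Otherwise, we have found an $i$ with $F_i(h(x))<\alpha_0-\zeta/2$. Compute $\hat G$ within $\ell_1$-distance $\zeta/2$ of $G(F_i,x)$, so that $\|\hat G\|_2\le B$. Replace $x$ by the Euclidean projection of $x+\zeta\hat G/(2B^2)$ onto the matroid polytope. This projection takes polynomial time (Fujishige, 2005).

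Suppose $c\le\mathrm{OPT}$, and let $o$ be the indicator vector of $O$. Then (11) gives
$$\langle\hat G,o-x\rangle>\frac{\zeta}{2\alpha_0}-\frac\zeta2>\frac\zeta2.$$
Each update thus decreases $\|x-o\|_2^2$ by at least $\zeta^2/(4B^2)$. This quantity starts at no more than $n$, so acceptance occurs within $4nB^2/\zeta^2+1$ rounds. If it does not occur, we *reject* $c$, and then $c>\mathrm{OPT}$.

**Rounding.** Bisect as in Theorem 1. If no candidate is accepted, then $\mathrm{OPT}<\epsilon$ and the empty set suffices. Otherwise, we obtain an accepted $c>\mathrm{OPT}-\epsilon$ together with its point $h(x)$.

Round this point as in Lemma 5. Each index satisfies $f_i(S)\ge c\hat f_i(S)>\gamma c$ with probability at least $p=\zeta/(8(9+\ln(4/\zeta)))$. The fraction of indices with $f_i(S)>\gamma c$ lies in $[0,1]$ and has mean at least $p$. It is therefore at least $p/2$ with probability at least $p/2$.

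The best of $O(p^{-1}\log(2/\delta))$ roundings reaches this fraction with probability at least $1-\delta/2$. Since $9+\ln8<12$, the number $p/2$ is at least the stated fraction. □

### Proof of Theorem 3

A Label Cover instance is a bi-regular bipartite graph in which each edge carries a map from left labels to right labels. An edge is satisfied if its map sends the label of its left endpoint to the label of its right endpoint. For every $\delta>0$, there are constant-size label sets for which the following cases are NP-hard to distinguish (the PCP theorem and Raz, 1998): some labeling satisfies every edge, or no labeling satisfies more than a $\delta$ fraction of the edges.

Choose a rational $p<1$ slightly larger than $1+\ln(1-\gamma)>0$, so that
$$1-\mathrm e^{-(1-p)}<\gamma,\qquad 1-\mathrm e^{-p}\le\frac{1-1/\mathrm e-\gamma}{1-\gamma}+\frac\zeta2.\tag{12}$$
Let $t\ge2$ be a large constant, and put $\delta=\zeta/(4t^2)$.

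**Construction.** The ground set consists of pairs (left vertex, label). The partition matroid allows at most one label per vertex.

Define a random ordered partition $(P_1,\dots,P_t)$ of $[t]$, with empty parts allowed. With probability $p$, one uniformly chosen part is all of $[t]$. Otherwise, the parts are the $t$ singletons in uniformly random order.

To generate a function, choose a uniform right vertex and $t$ independent uniform edges at that vertex. For each right label $r$, draw an independent partition $(P^r_1,\dots,P^r_t)$. Whenever the $s$th edge has left endpoint $u$ and maps label $a$ to $r$, the element $(u,a)$ covers $P^r_s$. The function value is the fraction of $[t]$ that is covered.

List all outcomes of this experiment, with multiplicities proportional to their probabilities. Since $t$, $p$ and the label sets are fixed, this gives polynomially many functions $f_1,\dots,f_m$.

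**Completeness.** Under a labeling that satisfies every edge, all $t$ edges give the same right label $r$. The parts $P^r_s$ cover $[t]$, so every $f_i$ equals $1$.

**Soundness.** By monotonicity, we may assume that $S$ labels every left vertex. For a right vertex $v$, let $\nu_{v,r}$ be the fraction of its edges that give label $r$. Two independent edges at a random $v$ give the same label with probability
$$\mathbb E_v\sum_r\nu_{v,r}^2\le\mathbb E_v\max_r\nu_{v,r}\le\delta.$$
The last inequality follows by assigning each right vertex its most frequent label. Hence the $t$ labels are distinct, except with probability at most $t^2\delta=\zeta/4$.

Given distinct labels, the $t$ covered sets are independent. Each is $[t]$ with probability $p/t$, a uniform singleton with probability $1-p$, and empty otherwise. Some set equals $[t]$ with probability $1-(1-p/t)^t$, which tends to $1-\mathrm e^{-p}$.

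The fraction covered by the singletons has mean $1-(1-(1-p)/t)^t$, which tends to $1-\mathrm e^{-(1-p)}<\gamma$. Changing one set changes this fraction by at most $1/t$. By the bounded-differences inequality, it exceeds $\gamma$ with probability tending to zero.

For large enough $t$, the fraction of indices with $f_i(S)>\gamma$ is therefore at most $1-\mathrm e^{-p}+\zeta/2$. By (12), this is at most the claimed bound. □
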